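\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{result}{Main Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Exponentially Many Bad Local Minima for Non-negative Matrix Factorization: Typically and at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments suggest that local search solves non-negative matrix factorization (NMF) to global optimality when the input is a product of two random non-negative matrices. We show that the landscape of these instances is in fact exponentially rugged. Let the planted factors have rank $r$, independent entries, and dimensions at least a fixed power of $r$. If the entries are uniform on $[0,1]$, there are at least $(1-o(1))2^r$ inequivalent spurious local minima, one for almost every way of replacing planted parts by their photographic negatives. For a broad class of skewed and sparse distributions there are $e^{\Omega(r)}$ local minima whose error is a constant fraction of the error of the best rank-one approximation, although the optimal error is zero. For subexponentially many rows, such minima exist at every inner dimension $r'\ge r$. Our techniques combine a variational argument under symmetry constraints with a second-order analysis of the non-negativity constraints.
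\end{abstract}

\section{Introduction}
Non-negative matrix factorization describes a matrix $V\in\R_+^{n\times m}$ as a sum of $r$ non-negative parts \cite{LS}. The parts are usually computed by local search on
\begin{equation}\label{nmf}\tag{NMF}
\min_{W\in\R_+^{n\times r},\,H\in\R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2 .
\end{equation}
The problem is NP-hard \cite{Vav}, even for $r=2$ \cite{Van}. Recovery guarantees are available under separability \cite{AGKM}, or in generative models with a warm start \cite{LLR}.

Panageas, Skoulakis, Varvitsiotis and Wang \cite{PSVW} designed a concurrent multiplicative weights update (MWU) to reach second-order stationary points of \eqref{nmf}. In matrix completion and matrix sensing such points are globally optimal under standard random models \cite{GLM,BNS}. The experiments of \cite{PSVW} suggest the same for NMF: on random low-rank inputs, every run drove the error towards zero. Later work points in the same direction. Bjorck et al.\ \cite{BKWG} proved a star-convexity property along random segments in a planted model, and Lu et al.\ \cite{Lu} found distinct local minima in only four of about $400$ experiments. On the negative side, Zhang \cite{Zhang} constructed spurious local minima, also under overparameterization, for block-diagonal matrices with very unequal blocks.

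The mere existence of a spurious minimum leaves three hopes for second-order methods. On typical inputs such minima might be few, they might be almost optimal, or extra components might remove them. Our goal is to show that each of these fails on standard random instances.

\subsection{Summary of results and significance}
\paragraph{The planted model.}
Let $\nu$ be a distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Let $V=AB$, where $A\in\R^{n\times r}$ and $B\in\R^{r\times m}$ have independent entries with law $\nu$. The value of \eqref{nmf} is then $0$. We call $\nu$ \emph{skewed} if $\mu<1/2$ and there are exponents $0\le\beta_0\le\beta_1$ with
\[
\nu([0,t])\asymp t^{\beta_0},\qquad \nu([1-t,1])\asymp t^{\beta_1}\qquad(0<t\le1).
\]
Examples are Bernoulli$(p)$ with $0<p<1/2$, and uniform entries that are erased with any fixed probability in $(0,1)$.

For $S\subseteq[r]$, define $(A^S,B^S)$ by applying $t\mapsto1-t$ to the columns of $A$ and the rows of $B$ indexed by $S$. A pair $(W,H)$ is \emph{$\delta$-close} to $(A^S,B^S)$ if every column of $W-A^S$ has norm at most $\delta\sqrt n$ and every row of $H-B^S$ has norm at most $\delta\sqrt m$. Two pairs are \emph{equivalent} if they differ by permuting and rescaling components.

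\begin{result}
There is an absolute constant $C_0$ such that, for $n,m\ge r^{C_0}$, the following hold with probability tending to $1$ as $r\to\infty$.
\begin{enumerate}
\item[(a)] Let $\nu$ be uniform. For every $S$ with $\big||S|-r/2\big|\le r^{2/3}$, problem \eqref{nmf} has a local minimizer that is $o(1)$-close to $(A^S,B^S)$ and has $F=\Theta(nm/\sqrt r)$. These $(1-o(1))2^r$ minimizers are pairwise inequivalent.
\item[(b)] Let $\nu$ be skewed, let $\delta>0$, and fix a sufficiently small $\theta>0$. For every $S$ of size $\lfloor\theta r\rfloor$, problem \eqref{nmf} has a local minimizer that is $\delta$-close to $(A^S,B^S)$ and has $F\ge c\,nmr$, where $c=c(\nu,\theta)>0$. These $e^{\Omega(r)}$ minimizers are pairwise inequivalent.
\item[(c)] Let $\nu$ be skewed and $n\le\exp(r^{1/3})$. For every inner dimension $r'\ge r$, the NMF problem for $V$ has $e^{\Omega(r)}$ inequivalent local minimizers with $F=\Omega(nmr)$.
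\end{enumerate}
\end{result}

For comparison, the rank-one matrix $A\one\one^\top B/r$ has error $(\sigma^4+o(1))nmr$. So the minimizers in (b) and (c) improve on a single component by at most a constant factor. This remains true for $r'\ge n$, when $V=I\cdot V$ is an exact factorization.

Up to a rescaling of the step, the MWU of \cite{PSVW} acts on the vector $\xi$ of entries of $(W,H)$ by
\begin{equation}\label{mwu}
\xi_i\leftarrow\xi_i\,\frac{1-\epsilon\,\partial_iF}{1-(\epsilon/C)\sum_j\xi_j\partial_jF},\qquad C=4r(nm)^{1/4}\|V\|_F^{1/2}.
\end{equation}
It preserves the simplex $\mathcal S_C=\{\xi\ge0:\sum_i\xi_i=C\}$.

\begin{corollary}\label{cor}
In cases (a) and (b), for every sufficiently small step $\epsilon$, each set $S$ gives a non-empty open subset of $\mathcal S_C$ that MWU never leaves and on which $F$ obeys the stated lower bound.
\end{corollary}

\subsection{Proof techniques}
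After centering, a part and its negative differ by a sign, and the two signs cancel in the product. Only the means and the non-negativity constraints can tell them apart. This is the sign ambiguity of independent component analysis, which non-negativity resolves at the global optimum \cite{Plu}. We show that it survives in the local minima.

We first let the number of samples be infinite and minimize over factorizations that respect all permutations preserving $S$. In this class, the sign pattern cannot change without a large increase in error. This yields a first-order stationary point, for which we have no closed form. The main challenge is to prove that it is also stable in the directions that break the symmetry. For uniform entries, the curvature gained from the constraints and the negative curvature of the residual both have order $r^{-1/2}$, so we compute both constants.

The first step uses the principle of symmetric criticality \cite{Pal}. Arjevani and Field \cite{AF} used permutation symmetry in a similar spirit to analyze spurious minima of ReLU networks. Part (c) uses duplicated components, as does \cite{Zhang}. We use the Hoeffding, bounded differences, Efron--Stein and Dvoretzky--Kiefer--Wolfowitz (DKW) inequalities in their standard forms.

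\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of an operator, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. A tilde denotes centering, $\tilde Y=Y-\Ex Y$, and $\Var Y=\Ex|\tilde Y|^2$. We put $t_\pm=\max(\pm t,0)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\nu$, unless they carry the subscript $\theta$. Exponents in $r^{O(1)}$ are absolute.

\section{Non-negative matrix factorization under symmetry constraints}
Let $I_0=[r]\setminus S$, $I_1=S$ and $N_s=|I_s|$. We treat two regimes together.
\begin{itemize}
\item[(U)] $\nu$ is uniform and $N_1/r\to1/2$. Here $o(1)$ tends to $0$ as $r\to\infty$.
\item[(S)] $\nu$ is skewed and $N_1=\lfloor\theta r\rfloor$. Here $\theta$ is small, $r$ is large in terms of $\theta$, and $o(1)$ tends to $0$ when first $r\to\infty$ and then $\theta\to0$.
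\end{itemize}
Let $x,y$ be independent with law $\nu^{\otimes r}$. Put $z_k=x_k$ on $I_0$ and $z_k=1-x_k$ on $I_1$. When the class is clear, $z$ stands for any one of its variables $z_k$. For a square-integrable $f:[0,1]^r\to\R_+^r$ define
\[
R(x,y)=x\cdot y-f(x)\cdot f(y),\qquad L(f)=\Ex R(x,y)^2 .
\]
We regard $R$ as an operator on $L^2$, and let $\Pi$ be the orthogonal projection onto the span of $f_1,\dots,f_r$. Set
\[
\Sigma=\Ex xx^\top,\quad G=\Ex ff^\top,\quad J=\Ex fx^\top,\quad \Gamma(x)=Gf(x)-Jx,\quad M=\Ex\,\Gamma f^\top .
\]

Call $f$ \emph{equivariant} if it commutes with all coordinate permutations that preserve $S$. Write $\R^r=U_0\oplus U_1\oplus T$, where $U_s$ consists of the zero-sum vectors supported on $I_s$. The coordinates of a vector $v$ in the plane $T$ are $v_{T,s}=N_s^{-1/2}\sum_{k\in I_s}v_k$. For equivariant $f$, each moment matrix above acts as a scalar on each $U_s$ and as a $2\times2$ block on $T$, which we mark with the subscript $T$. For distinct $k,l$ in one class put
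\[
z'=(z_k-z_l)/\sqrt2,\qquad f'=(f_k-f_l)/\sqrt2 .
\]
Let $\mathcal F$ be the set of equivariant $f\ge0$ such that
\begin{equation}\label{signs}
\ip{z'}{f'}\ge0\ \text{ in both classes},\qquad \det\Cov(f_T,x_T)\le0 .
\end{equation}

\begin{lemma}\label{l:exist}
The loss $L$ has a minimizer $f$ on $\mathcal F$. It satisfies \eqref{signs} strictly, and
\[
\|R\|=o(1),\qquad \Gamma\ge0,\qquad f_k\Gamma_k=0\ \text{ for all }k .
\]
In regime (U), $L(f)\lesssim r^{-1/2}$.
\end{lemma}

\begin{lemma}\label{l:stable}
This $f$ has a continuous version with $|f|+|\Gamma|\le r^{O(1)}$ on the cube. It satisfies $G\succeq(\sigma^2-o(1))I$ and $\|f_k-z_k\|=o(1)$. Moreover $L(f)\gtrsim r^{-1/2}$ in regime (U), and $L(f)\gtrsim_\theta r$ in regime (S).

Let $Z_k=\{\Gamma_k\ge1/r\}$. There is $\chi\in[1/r,1]$ such that $\|R\Pi\|^2=o(\chi)$ and, for all $r\times r$ matrices $E,E'$ with zero diagonal,
\begin{equation}\label{stab}
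\tfrac45\sigma^2\sum_k\Ex\,1_{Z_k}\big[(Ef)_k^2+(E'f)_k^2\big]+\tfrac12\sigma^4\|E^\top+E'\|_F^2+2\tr(EME'^\top)\ \ge\ \chi\big(\|Ef\|^2+\|E'f\|^2\big).
\end{equation}
\end{lemma}

We now return to finite matrices. Let $W^0$ be obtained by applying $f$ to the rows of $A$, and $H^0$ by applying $f$ to the columns of $B$. Give $\R^n$ and $\R^m$ the inner products normalized by $1/n$ and $1/m$. In this context we write $f_k$ for the columns of $W^0$ and $g_k$ for the rows of $H^0$. Consider the perturbations $(f+a,g+b)$ with
\begin{equation}\label{slice}
a=(E+\Lambda)f+a^\perp,\qquad b=(E'+\Lambda)g+b^\perp .
\end{equation}
Here $E,E'$ have zero diagonal, $\Lambda$ is diagonal, each $a_k^\perp$ is orthogonal to all $f_l$, and each $b_k^\perp$ is orthogonal to all $g_l$. The only restriction in \eqref{slice} is that the two diagonal parts agree, which fixes the scaling of the components.

\begin{theorem}\label{t:barrier}
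There are absolute constants $C_0,C_1$ such that, for $n,m\ge r^{C_0}$, the following holds with probability at least $1-e^{-r}$, simultaneously for all sets $S$ in part (a) or (b) of the Main Theorem. Every feasible perturbation \eqref{slice} with $\|a\|^2+\|b\|^2=r^{-2C_1}$ increases $F$ by at least $nm\,r^{-2C_1-2}$.
\end{theorem}

These three statements are proved in Sections~\ref{s:exist}, \ref{s:stable} and~\ref{s:barrier}. The Main Theorem is deduced in Section~\ref{s:main}.

\subsection{An illustrative example}
The matrix $Q=\frac2r\one\one^\top-I$ satisfies $Q^2=I$, so $V=(AQ)(QB)$. It sends a row $x$ of $A$ to the row with entries
\[
\tfrac2r\one\cdot x-x_k\approx2\mu-x_k .
\]
If $\mu>1/2$ and $n,m=e^{o(r)}$, all these entries are positive with high probability, and the negatives form a second exact factorization. For uniform entries they miss the orthant by about $r^{-1/2}$. For skewed entries they miss it by a constant. In that case we negate only a small fraction of the parts, and the other parts shrink slightly to restore the mean of $V$.

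\subsection{Calculating derivatives}
We have $L=\|\Sigma\|_F^2-2\|J\|_F^2+\|G\|_F^2$, so the gradient of $L$ is $4\Gamma$. Also $Rf_k=-\Gamma_k$, and $M=G^2-JJ^\top$ is symmetric. When $G$ is invertible, put
\[
P=G^{-1}J,\qquad w=f-Px=G^{-1}\Gamma,\qquad \kappa=\|\Pi R\Pi\| .
\]
Then
\begin{equation}\label{ident}
\begin{gathered}
\kappa=\|G^{-1/2}MG^{-1/2}\|,\qquad \|R\Pi\|^2=\|G^{-1/2}\Ex[\Gamma\Gamma^\top]G^{-1/2}\|,\\
PP^\top=I-G^{-1}MG^{-1},\qquad \Ex ww^\top\preceq\|R\Pi\|^2G^{-1}.
\end{gathered}
\end{equation}
For equivariant $f$, the operator $R$ is the orthogonal direct sum of $R_T=x_T\cdot y_T-f_T(x)\cdot f_T(y)$ and, for each class, $N_s-1$ copies of $z'\otimes z'-f'\otimes f'$. Hence
\begin{equation}\label{split}
L=\|R_T\|_F^2+\sum_s(N_s-1)\ell_s,\qquad \ell_s=\sigma^4-2\ip{z'}{f'}^2+\|f'\|^4,
\end{equation}
and $\|R\|^2\le\max(\|R_T\|_F^2,\ell_0,\ell_1)$. If $\ip{z'}{f'}\ge0$, then $\ell_s\gtrsim\|z'-f'\|^2$.

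\section{Proof of Lemma~\ref{l:exist}}\label{s:exist}
The set $\mathcal F$ is weakly closed, $J$ is weakly continuous in $f$, and $\|G\|_F^2$ is convex and continuous in $f$. Since $\sqrt L\ge\|G\|_F-\|\Sigma\|_F$, a minimizer $f$ exists.

It suffices to prove the bounds on $\|R\|$ and $L$. Indeed, if an inequality in \eqref{signs} is tight, then $\Cov(f,x)$ is singular. Some non-zero $v\cdot\tilde x$ is then orthogonal to every $f_k$, which forces $\|R\|\ge\sigma^2$. Once \eqref{signs} is strict, $f^t=(f-t\Gamma)_+$ lies in $\mathcal F$ for small $t>0$, and $\ip{\Gamma}{f^t-f}\le-\|f^t-f\|^2/t$. Minimality gives $f^t=f$ for small $t$. This means $\Gamma\ge0$ and $f_k\Gamma_k=0$.

\paragraph{Regime (U).}
Let $P_0$ be $I$ on $U_0$, $-I$ on $U_1$, and the reflection of $T$ that fixes $\one$. Put $x^\circ=P_0x$. Then $x_k^\circ-z_k$ is a centered affine function with coefficients $O(1/r)$. Integrating first over the uniform variable $z_k$ gives $\Ex(x^\circ_k)_-^2\lesssim r^{-3/2}$.

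Consider the competitor $f^\circ=x^\circ_+\,(\one\cdot x)/(\one\cdot x^\circ_+)$ and let $w^\circ=f^\circ-x^\circ$. Then $w^\circ\perp\one$ and $|w^\circ|\le2\sqrt r$. When $\one\cdot x\ge r/4$, we also have $|w^\circ|\le5|x^\circ_-|$. Hence $\|w^\circ\|^2\lesssim r^{-1/2}$, and so $f^\circ\in\mathcal F$. Because $w^\circ\perp\one$,
\[
\sqrt{L(f^\circ)}\le2\sigma\|w^\circ\|+\|w^\circ\|^2 .
\]
Thus $\|R\|^2\le L(f)\lesssim r^{-1/2}$.

\paragraph{Regime (S).}
Here $L$ has order $r$, and we must determine its minimum to within $o(1)$. For non-negative functions $\phi_0,\phi_1$ of one variable with $\Cov(\phi_s(z),z)\ge0$, define
\begin{gather*}
\mathcal D(\phi_s)=\sigma^4-2\Cov(\phi_s,z)^2+(\Var\phi_s)^2,\qquad \Delta=r\mu^2-\sum_sN_s(\Ex\phi_s)^2,\\
\mathcal E(\phi)=\sum_s(N_s-1)\mathcal D(\phi_s)+\Delta^2 .
\end{gather*}
As above, the minimum $\mathcal E^*$ is attained. Taking both $\phi_s$ to be the same multiple of $z$, with $\Delta=0$, gives $\mathcal E^*\lesssim r\theta^2$.

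\emph{Upper bound.} Let $\phi$ be optimal. Then $\mathcal D(\phi_s)\lesssim\theta$, so $\|\tilde\phi_s-\tilde z\|=o(1)$. The first-order conditions show that $\phi_s$ is the positive part of an affine function with slope $\Cov(\phi_s,z)/\Var\phi_s=1+o(1)$.

Let $h=(\sqrt{N_s}\,\Ex\phi_s)_{s=0,1}$, so $|h|^2=r\mu^2-\Delta\asymp r$. Stationarity under scaling of $\phi$ gives $\Delta|h|^2=o(r)$, hence $\Delta=o(1)$. Since $\phi_0\ge0$ and $0$ is in the support of $\nu$, we have $\Ex\phi_0\ge\mu-o(1)$. Together with $\Delta=o(1)$, this yields $\Ex\phi_0=\mu+o(1)$ and $\theta(\Ex\phi_1)^2=o(1)$. In particular $\phi_0(z)-z=o(1)$ uniformly on $[0,1]$.

For $l\in I_s$ put
\[
\eta_l=\frac{\mu\tilde x_l-(\Ex\phi_s)\,\tilde\phi_s(z_l)}{|h|^2},\qquad \eta=\sum_l\eta_l,\qquad f^\circ_l=(1+\eta)\,\phi_s(z_l).
\]
The preceding estimates give $N_s\sup|\eta_l|=o(1)$ and $r\sum_l\sup\eta_l^2=o(1)$. So $f^\circ\ge0$, and $\eta$ has $L^4$ norm $o(r^{-1/2})$. By independence,
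\[
\ell_s(f^\circ)=\mathcal D(\phi_s)+O(\sup|\eta_l|+\Ex\eta^2)=\mathcal D(\phi_s)+o(1/N_s).
\]
Next, $f^\circ_T-h=\eta h+(1+\eta)\tilde\phi_T$. By the choice of $\eta$, in $L^2$ we have
\[
f^\circ_T-h=\tilde z_T+o(1),\qquad h\cdot(f_T^\circ-h)=\mu\one\cdot\tilde x+o(1).
\]
It follows that $f^\circ\in\mathcal F$, and that its kernel $R_T$ is $\Delta+o(1)$ in $L^2$. Thus $L(f)\le\mathcal E^*+o(1)$.

\emph{Lower bound.} For the minimizer $f$ and distinct $k,l\in I_s$, now put
\[
\phi_s(z_k)=\Ex[f_k\mid z_k],\qquad \psi_s(z_k)=\Ex[\tilde f_l\mid z_k].
\]
The corresponding $\Delta$ is the mean of $R_T$. Let $Y=\|R_T-\Delta\|_F$. The upper bound gives $\ell_s\lesssim\theta$ and $Y+|\Delta|\lesssim\sqrt r$. Centering $R_T$ in both variables shows $\Var f_T\lesssim1+Y$.

Projecting $f'$ onto sums of a function of $z_k$ and a function of $z_l$ gives $\ell_s\ge\mathcal D(\phi_s-\psi_s)$. Hence $\tilde\phi_s-\psi_s=\tilde z+o(1)$. Bessel's inequality gives $\|\tilde\phi_s+(N_s-1)\psi_s\|^2\le\Var f_T$. Subtracting, we obtain
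\[
\|\psi_s\|\lesssim\sqrt{1+Y}/N_s .
\]
So $\phi$ is admissible for $\mathcal E$, and $\mathcal D(\phi_s)\le\ell_s+O(\sqrt\theta\|\psi_s\|+\|\psi_s\|^2)$. By \eqref{split},
\[
\mathcal E^*+o(1)\ \ge\ L(f)\ \ge\ \mathcal E^*+Y^2-o(1)(1+Y).
\]
Therefore $Y=o(1)$. Finally, $\mathcal F$ is a cone, so $R$ is orthogonal to the kernel $f(x)\cdot f(y)$. This reads $\Delta|\Ex f|^2=o(r)$, and hence $\Delta=o(1)$. We conclude that $\|R\|=o(1)$.\qed

\section{Proof of Lemma~\ref{l:stable}}\label{s:stable}
\subsection{Thresholds}
The eigenvalues of $\Sigma$ are $\sigma^2$, with multiplicity $r-1$, and $\sigma^2+r\mu^2$. By Weyl's inequality those of $G$ differ from them by at most $\|R\|=o(1)$. Write $\bar f=\Ex f$. From \eqref{ident}, in Euclidean and operator norm,
\begin{equation}\label{lin}
PP^\top=I+O(\kappa),\quad \bar f=\mu P\one+o(1),\quad \Cov(f,x)=\sigma^2P+o(1),\quad G=\sigma^2I+\bar f\bar f^\top+o(1).
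\end{equation}
Let $G$ act on $U_s$ as $\alpha_s=\sigma^2+o(1)$. By \eqref{signs}, $P$ acts on $U_s$ as $(-1)^sp_s$ with $p_s=1+O(\kappa)$, and $P_T$ is within $O(\kappa)$ of a reflection. Put
\[
D=\diag(p_0,-p_1),\qquad \omega=\|D-P_T\| .
\]

By Lemma~\ref{l:exist}, $f(x)$ is the projection of $Px$ onto $\R_+^r$ in the metric $G$. This defines $f$ on the whole cube as a continuous piecewise linear map with $|f|\lesssim r$. For $k\in I_s$, the difference $\Gamma_k-\alpha_s(f_k-p_sz_k)$ does not depend on $k$. So there are thresholds $\tau_0(x),\tau_1(x)$ with
\begin{equation}\label{thr}
f_k=p_s(z_k-\tau_s)_+,\qquad \Gamma_k=\alpha_sp_s(\tau_s-z_k)_+ .
\end{equation}
Let $q_s(x)$ be the fraction of $k\in I_s$ with $z_k<\tau_s$, and let $u_s=p_s\sqrt{N_s}\,\tau_s$.

\paragraph{The thresholds vary slowly.}
Let $\mathcal K$ be the set of points of the cube with $\one\cdot x\ge\mu r/2$. Its complement has probability $e^{-\Omega(r)}$. For $l\in I_j$ let $\iota_l$ be the indicator of $z_l<\tau_j$. We claim that, along every line in direction $x_l$ and inside $\mathcal K$,
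\begin{equation}\label{infl}
|\partial_lu|\lesssim\frac{\omega+\iota_l}{\sqrt{N_j}},\qquad |\partial_l\Gamma_{T,s}|\lesssim\frac{\omega q_s+\iota_l}{\sqrt{N_j}} .
\end{equation}

Let $v\ge0$ be the top unit eigenvector of $G$. It lies in $T$, and $P^\top v=\one/\sqrt r+o(1)$ by \eqref{lin}. As $\Gamma\ge0$, on $\mathcal K$ we have $v\cdot f\ge v\cdot Px\gtrsim\sqrt r$. As $f\cdot\Gamma=0$, we have $f^\top Gf\le(Px)^\top G(Px)$. These two facts and the spectrum of $G$ give $|f|\lesssim\sqrt r$. By Cauchy--Schwarz on the support of $f$,
\begin{equation}\label{active}
v_{T,0}^2(1-q_0)+v_{T,1}^2(1-q_1)\gtrsim1 .
\end{equation}

Write $q,\alpha$ for the diagonal matrices with entries $q_s,\alpha_s$, and $D^j,P_T^j$ for the $j$-th columns of $D,P_T$. Differentiating \eqref{thr} gives
\[
\partial_lf_T=\frac{(1-\iota_l)D^j}{\sqrt{N_j}}-(I-q)\partial_lu,\qquad
\partial_l\Gamma_T=\alpha\Big(q\,\partial_lu-\frac{\iota_lD^j}{\sqrt{N_j}}\Big).
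\]
Substituting into $f_T=P_Tx_T+G_T^{-1}\Gamma_T$, we get
\[
(I-q+G_T^{-1}\alpha q)\,\partial_lu=\big(D^j-P_T^j+O(\iota_l)\big)/\sqrt{N_j}.
\]
The matrix on the left has bounded entries. Its determinant is at least
\[
(1-q_0)\big(1-q_1+(G_T^{-1})_{11}\alpha_1q_1\big)\gtrsim(1-q_0)\,v_{T,0}^2,
\]
and the same holds with the classes exchanged. By \eqref{active} its inverse is bounded, which proves \eqref{infl}.

Two points of $\mathcal K$ are joined inside $\mathcal K$ by axis-parallel segments through their coordinatewise maximum. So $u$ is Lipschitz on $\mathcal K$ for the $\ell_1$ metric with weights $N_j^{-1/2}$, and it has a Lipschitz extension to the cube. Put $t_s=\Ex\tau_s$. The bounded differences and Efron--Stein inequalities give
\begin{equation}\label{conc}
\Pr\big(\sqrt r\,|\tau_s-t_s|>t\big)\lesssim e^{-c_\theta t^2}+e^{-\Omega(r)},\qquad \Var\Gamma_T\lesssim1 .
\end{equation}
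All our functions are bounded by $r^{O(1)}$, so we may ignore events of exponentially small probability when computing moments.

In particular $\alpha_s=\|f'\|^2=p_s^2\Var(z-t_s)_++O_\theta(r^{-1/2})$. The function $t\mapsto\Var(z-t)_+$ is non-increasing. It is below $\sigma^2$ for $t>0$, because $0$ is in the support of $z$. Hence $t_s\le o(1)$.

\paragraph{Three scalar relations.}
Let $\gamma=\Ex\Gamma$ and $K=\Cov(\Gamma,f)$, so that $M=\gamma\bar f^\top+K$ and $\|K_T\|^2\lesssim\Var\Gamma_T$. Write $\gamma_s,\bar f_s$ for the entries of $\gamma,\bar f$ on $I_s$. Then
\begin{align}
N_0\bar f_0^2+N_1\bar f_1^2&=r\mu^2+o(1),\label{budget}\\
\sqrt{N_0N_1}\,|\gamma_0\bar f_1-\gamma_1\bar f_0|&\le2\|K_T\|,\label{balance}\\
1\le p_s&\le1+O(\gamma_s).\label{slope}
\end{align}
The first holds because $|\Ex R|\le\|R\|$, and the second because $M$ is symmetric. For the third, $M$ acts on $U_s$ as $-\Ex\Gamma_kf_l$, which lies in $[-p_s\gamma_s,0]$ by \eqref{thr}; now use \eqref{ident}. Note that $\bar f_s\ge\Ex z-t_s$. So $\bar f_s\gtrsim1$, and $t_s\ge-O_\theta(1)$ by \eqref{budget}.

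\paragraph{What remains to be estimated.}
Let $d\in T$ be a unit vector orthogonal to $\bar f$. Then $Md=Kd$, and the symmetry of $M$ gives $|d\cdot\gamma|\lesssim\|K_T\|/\sqrt r$. Evaluating \eqref{ident} on $U_0$, $U_1$, $d$ and $\bar f$, we obtain
\begin{align}
M&=(d^\top Kd)\,dd^\top+M',\qquad \|G^{-1/2}M'G^{-1/2}\|\lesssim\gamma_0+\gamma_1+\|K_T\|/\sqrt r,\label{N1}\\
\|R\Pi\|^2&\lesssim\max_k\Ex\Gamma_k^2+\Var\Gamma_T,\label{N2}\\
L&\ge\tr\big(G^{-1}\Ex\Gamma\Gamma^\top\big)\ge(N_0\Var\Gamma_k-\Var\Gamma_T)/\alpha_0\qquad(k\in I_0).\label{N3}
\end{align}
Finally, let $v\in\R^r$ be any vector with $v_k=0$. The off-diagonal entries of $P$ are $O_\theta(1/r)$. Therefore
\begin{equation}\label{row}
v\cdot f=\mu\,v\cdot P\one+\sum_{l\ne k}(P^\top v)_l\,\tilde x_l+O_\theta(|v|/\sqrt r)+v\cdot w,\qquad \|v\cdot w\|\lesssim\|R\Pi\|\,|v| .
\end{equation}

\subsection{Skewed entries}
Fix $\theta$. It suffices to treat subsequences along which $t_s,p_s,\alpha_s$ converge, and we keep the same letters for the limits. By \eqref{conc}, in the limit
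\[
\bar f_s=p_s\Ex(z-t_s)_+,\qquad \gamma_s=\alpha_sp_s\Ex(t_s-z)_+ .
\]
By \eqref{balance}, $t_0>0$ if and only if $t_1>0$. If neither were positive, then $\bar f_0\ge\mu$ and $\bar f_1\ge1-\mu>\mu$, contradicting \eqref{budget}. So $0<t_s=o(1)$. This gives $\|f_k-z_k\|=o(1)$. It also gives $\Var\Gamma_k\gtrsim_\theta1$, and hence $L\gtrsim_\theta r$ by \eqref{N3}.

Now $\bar f_1=1-\mu+o(1)$ and $\bar f_0\ge\mu-t_0$, so \eqref{budget} forces $t_0\gtrsim\theta$. Put $\rho_s=t_s^{\beta_s}$ and $\lambda=\gamma_0$. By \eqref{balance} and the tail assumption, $\lambda\asymp\gamma_s\asymp t_s\rho_s$ in both classes. Since $\beta_0\le\beta_1$,
\begin{equation}\label{scales}
\rho_1\lesssim\rho_0,\qquad \theta\rho_0\lesssim\lambda=o(\rho_1).
\end{equation}
Both $\one$ and $\bar f$ make an angle $O(\sqrt\theta)$ with the first axis of $T$. So $d_{T,0}=O(\sqrt\theta)$, and \eqref{lin} gives $\omega\lesssim\sqrt\theta+\kappa=o(1)$.

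Outside an event of exponentially small probability, the line through $x$ in direction $x_l$ stays in $\mathcal K$ and satisfies $\tau_s\le2t_s$ and $q_s\lesssim\rho_s$. By \eqref{infl}, replacing $z_l$, $l\in I_j$, by an independent copy $\hat z_l$ then changes $\Gamma_{T,s}$ by
\[
O\big(\omega\rho_s+(2t_j-z_l)_++(2t_j-\hat z_l)_+\big)/\sqrt{N_j}.
\]
The expected absolute change bounds $|\Cov(\Gamma_{T,s},x_l)|$. Together with Efron--Stein, this gives
\[
|\Cov(\Gamma_{T,s},x_T)|\lesssim\omega\rho_s+\lambda,\qquad \Var\Gamma_T\lesssim\omega^2\rho_0^2+\lambda .
\]
Using $f=Px+G^{-1}\Gamma$, and then \eqref{scales}, we find
\[
|d^\top Kd|\lesssim\omega(\sqrt\theta\rho_0+\rho_1)+\omega^2\rho_0^2+\lambda=o(\rho_1)+o(\kappa).
\]
So $\kappa=o(\rho_1)$ by \eqref{N1}. Then \eqref{N2} gives $\|R\Pi\|^2\lesssim\lambda+\kappa^2=o(\rho_1)$.

Up to an exponentially unlikely event, $Z_k$ contains $\{z_k\le t_s/2\}$. The latter event has probability $\gtrsim\rho_1$ and is independent of the other coordinates. By \eqref{row} and \eqref{lin},
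\[
\Ex\,1_{Z_k}(v\cdot f)^2\gtrsim\rho_1\,v^\top Gv\qquad\text{whenever }v_k=0 .
\]
Apply this to the rows of $E$ and $E'$. Since $|\tr(EME'^\top)|\le\kappa\|Ef\|\|E'f\|$, inequality \eqref{stab} holds with $\chi\asymp\rho_1$.

\subsection{Uniform entries}
By \eqref{infl}, freezing a bounded number of coordinates changes $\tau_s$ by $O(1/r)$. Freezing $z_k$ in $\tau_s$ and integrating \eqref{thr} over $z_k$, and using \eqref{slope}, gives
\[
\gamma_s=\tfrac12\alpha_sp_s\Ex(\tau_s)_+^2+O\big(((t_s)_++r^{-1/2})/r\big),\qquad \bar f_s=\tfrac12-t_s+O(\gamma_s).
\]
Suppose that $\sqrt r\,t_s\to+\infty$ along a subsequence for one class. By \eqref{balance} and \eqref{conc}, the same holds for the other class. Then $\sqrt r(\frac12-\bar f_s)\to\infty$ for both, contradicting \eqref{budget}. So $t_s\lesssim r^{-1/2}$ and $\gamma_s\lesssim1/r$. Now \eqref{budget} gives $|t_s|\lesssim r^{-1/2}$, and in particular $\|f_k-z_k\|=o(1)$.

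By \eqref{conc} and DKW, all moments of $\sqrt r\,\tau_s$ and $\sqrt r\,q_s$ are bounded. The same holds for $\sqrt r\,\Gamma_T$, because $0\le\Gamma_{T,s}\lesssim\sqrt r\,q_s(\tau_s)_+$. This supplies the uniform integrability used below.

\paragraph{The limit law.}
By \eqref{lin}, $P_T$ tends to the reflection that exchanges the two axes of $T$. We choose the sign of $d$ so that $d_T\to(1,-1)/\sqrt2$. Put
\[
\xi_0=\frac{\tilde x_{T,0}-\tilde x_{T,1}}{\sqrt2\,\sigma},\qquad \xi_1=-\frac{\tilde x_{T,0}+\tilde x_{T,1}}{\sqrt2\,\sigma}.
\]
These converge in law to independent copies of a standard Gaussian $\xi$. By \eqref{thr}, $\tilde u=(D-P_T)\tilde x_T+O(|\tilde\Gamma_T|)$. Hence $\sqrt r(\tau_s-t_s)=2\sigma\xi_s+o(1)$ in $L^2$.

Let $(h_0,h_1)$ be a limit point of $\sqrt r(t_0,t_1)$. Since now $\|K_T\|\lesssim r^{-1/2}$, relation \eqref{balance} gives $\Ex(h_0+2\sigma\xi)_+^2=\Ex(h_1+2\sigma\xi)_+^2$, so $h_0=h_1$. Relation \eqref{budget} gives $h_0+h_1=0$. Thus both vanish. By the law of large numbers for the coordinates $z_k=O(r^{-1/2})$, we get in $L^2$
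\[
\sqrt r\,\tau_s=2\sigma\xi_s+o(1),\qquad \sqrt r\,\Gamma_{T,s}=\sqrt2\,\sigma^4(\xi_s)_+^2+o(1),\qquad d\cdot\tilde f=-\sigma\xi_0+o(1).
\]
Consequently $\Ex\Gamma_k^2\asymp\Var\Gamma_k\asymp r^{-3/2}$. By \eqref{N2} and \eqref{N3}, $\|R\Pi\|^2\lesssim1/r$ and $L\gtrsim r^{-1/2}$. Let $\rho=2\sigma\,\Ex\xi_+/\sqrt r$. Since $\Ex\xi_+^3=2\Ex\xi_+$, formula \eqref{N1} becomes
\begin{equation}\label{Mu}
M=-\sigma^4\rho\,dd^\top+M'',\qquad \|G^{-1/2}M''G^{-1/2}\|=o(\rho).
\end{equation}

\paragraph{Curvature from the constraints.}
For $k\in I_s$ we have $Z_k=\{z_k\le\tau_s-O(1/r)\}$. Freezing $z_k$ shows that $\Pr(Z_k)=(1+o(1))\rho$. It also shows that conditioning on $Z_k$ reweights the limit law of $(\xi_0,\xi_1)$ by $(\xi_s)_+$. So $\xi_s$ acquires the Rayleigh law, whose variance is $2-\pi/2>0.42$. The other variable stays standard and independent.

Freezing two more coordinates $l,l'$ of one class gives $\frac12\Ex[(x_l-x_{l'})^2\mid Z_k]\to\sigma^2$. By symmetry, these finitely many limits determine the conditional second-moment matrix of $(1,(\tilde x_l)_{l\ne k})$ up to $o(1)$ in operator norm.

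Insert this into \eqref{row}. Apart from negligible terms, $v\cdot f$ has conditional mean $v\cdot\bar f+O(|v|)$. Its variance is reduced only along $d$ if $s=0$, and only along $\bar f$ if $s=1$. The latter reduction is $O((v\cdot\bar f)^2/r)$. Use $(X+Y)^2\ge cX^2-2cY^2$ with a small constant $c$ to bound the squared mean. For some constant $c'>0$ and all $v$ with $v_k=0$, we obtain
\[
\Ex\,1_{Z_k}(v\cdot f)^2\ge\rho\Big[\sigma^2\big(0.99|v|^2-0.58(v\cdot d)^2\big)+c'(v\cdot\bar f)^2\Big].
\]
By this bound and \eqref{Mu}, the left side of \eqref{stab} is at least
\[
\sigma^4\rho\,\mathcal Q+\tfrac45c'\sigma^2\rho\big(|E\bar f|^2+|E'\bar f|^2\big)+\tfrac12\sigma^4\|E^\top+E'\|_F^2-o(\rho)\big(\|Ef\|^2+\|E'f\|^2\big),
\]
where
\[
\mathcal Q=0.792\big(\|E\|_F^2+\|E'\|_F^2\big)-0.464\big(|Ed|^2+|E'd|^2\big)-2\,Ed\cdot E'd .
\]
Suppose first that $E'=-E^\top$. Write $Ed=td+v_1$ and $E^\top d=td+v_2$ with $v_1,v_2\perp d$. Then $\|E\|_F^2\ge|v_1|^2+|v_2|^2$, and
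\[
\mathcal Q\ge1.584\|E\|_F^2+1.072\,t^2-1.464\big(|v_1|^2+|v_2|^2\big)\ge0.12\|E\|_F^2 .
\]
The form $\mathcal Q$ has bounded norm. So for general $E'$,
\[
\mathcal Q\ge0.05\big(\|E\|_F^2+\|E'\|_F^2\big)-O\big(\|E^\top+E'\|_F^2\big).
\]
The last term is absorbed because $\rho\to0$. Thus \eqref{stab} holds with $\chi\asymp r^{-1/2}$.\qed

\section{Proof of Theorem~\ref{t:barrier}}\label{s:barrier}
Consider all products of two of the functions $1,x_l,f_l,\Gamma_l$, with or without a factor $1_{Z_k}$. Over all sets $S$ there are at most $2^rr^{O(1)}$ of them, and each is bounded by $r^{O(1)}$. Fix a constant $C_2$ and take $C_0$ large. By Hoeffding's inequality, with probability at least $1-e^{-r}$, their averages over the rows of $A$ and over the columns of $B$ are all within $r^{-2C_2}$ of their expectations. Call a quantity \emph{negligible} if it is at most $r^{O(1)-C_2}$.

Let $\hat R=V-W^0H^0$, viewed as an operator for the normalized inner products. Up to negligible errors:
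\begin{itemize}
\item $-\hat Rg_k$ and $-\hat R^\top f_k$ are the samples of $\Gamma_k$, and $-\ip{\hat R}{f_k\otimes g_l}=M_{kl}$;
\item $\hat R$ has norm $\|R\Pi\|$ on the span of the $g_k$, and so does $\hat R^\top$ on the span of the $f_k$;
\item $\|\hat R\|=\|R\|$.
\end{itemize}
For the last item, $\|\hat R\|=\|\mathcal G_A^{1/2}\diag(I,-I)\,\mathcal G_B^{1/2}\|$, where $\mathcal G_A,\mathcal G_B$ are the two empirical Gram matrices of $(x,f)$. The matrix square root is $\frac12$-H\"older.

Take a feasible perturbation \eqref{slice} with $\zeta^2=\|a\|^2+\|b\|^2=r^{-2C_1}$. Put $\mathcal L=\sum_k(a_k\otimes g_k+f_k\otimes b_k)$. Up to a negligible error and a term $r^{O(1)}\zeta^3$, the increase of $F/(nm)$ equals
\begin{equation}\label{taylor}
2\ip{\Gamma}{a}+2\ip{\Gamma}{b}+\|\mathcal L\|_F^2-2\sum_k\ip{\hat R}{a_k\otimes b_k}.
\end{equation}
The Gram matrices of $f$ and $g$ are at least $0.9\sigma^2I$. Decomposing $\mathcal L$ orthogonally gives
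\[
\|\mathcal L\|_F^2\ge0.9\sigma^2\big(\|a^\perp\|^2+\|b^\perp\|^2\big)+\tfrac12\sigma^4\big(\|E^\top+E'\|_F^2+4\|\Lambda\|_F^2\big).
\]

Feasibility gives $\Gamma_ka_k\ge0$ at every sample. At a sample in $Z_k$ we have $f_k=0$, $a_k\ge0$ and $a_k^\perp=a_k-(Ef)_k$. If $C_1$ is large, then also $|(Ef)_k|\le1/r\le\Gamma_k$. So at these samples
\[
2\Gamma_ka_k+\tfrac45\sigma^2(a_k^\perp)^2\ \ge\ \tfrac45\sigma^2(Ef)_k^2 .
\]
The same holds for $b$.

Put $X^2=\|Ef\|^2+\|E'g\|^2$ and $Y^2=\|a^\perp\|^2+\|b^\perp\|^2+\|\Lambda\|_F^2$. Up to a negligible error, the last term of \eqref{taylor} is
\[
2\tr(EME'^\top)+O\big(\|R\Pi\|XY+\|R\|Y^2\big)=2\tr(EME'^\top)+o(\chi X^2+Y^2).
\]
Add these estimates and apply \eqref{stab}. Up to a negligible error, \eqref{taylor} is at least a constant times $\chi X^2+Y^2\gtrsim\zeta^2/r$. Choose $C_1$ to dominate the cubic term, then $C_2$ to dominate the negligible terms, and finally $C_0$.\qed

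\section{Proof of the Main Theorem and Corollary~\ref{cor}}\label{s:main}
\paragraph{Parts (a) and (b).}
Let $\mathcal B$ be the compact set of feasible pairs given by \eqref{slice} with $\zeta\le r^{-C_1}$. By Theorem~\ref{t:barrier}, a minimizer of $F$ on $\mathcal B$ has $\zeta<r^{-C_1}$.

Take any feasible pair near this minimizer. It has the form \eqref{slice} with two possibly different diagonal parts $\Lambda,\Lambda'$. Multiply its $k$-th column by $\sqrt{(1+\Lambda'_{kk})/(1+\Lambda_{kk})}$, and divide its $k$-th row by the same number. This leaves $F$ unchanged and moves the pair into $\mathcal B$. So the minimizer is a local minimizer of \eqref{nmf}.

Its value is $nm(L(f)+O(1/r))$ when the constants are large enough. Lemmas~\ref{l:exist} and~\ref{l:stable} now give the stated errors and the closeness to $(A^S,B^S)$. After centering, the $k$-th column of $W$ has correlation $\pm1+o(1)$ with the $k$-th column of $A$, and correlation $o(1)$ with the other columns. The sign is negative exactly when $k\in S$. So different sets $S$ give inequivalent minimizers.

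\paragraph{Part (c).}
Let $V'$ be $V$ without its last row $v^\top$. Let $(W',H')$ be a local minimizer for $V'$ given by (b). We claim that
\begin{equation}\label{block}
(V'-W'H')\,v<0\quad\text{entrywise}.
\end{equation}
Let $x^*$ be the last row of $A$. Up to an error $o(1)$, the entry of \eqref{block} that belongs to a row $x$ of $A$, divided by $m$, is $x^*\cdot\Psi(x)$, where
\[
\Psi(x)=\Sigma x-J^\top f(x)=\Omega x-P^\top\Gamma(x),\qquad \Omega=\Sigma-P^\top GP .
\]
Here $\Omega$ is the Gram matrix of $(I-\Pi)x=-(I-\Pi)P^{-1}w$. By \eqref{ident}, $0\preceq\Omega\preceq o(1)(P^\top GP)^{-1}$. So $\|\Omega\|=o(1)$ and $\Omega\preceq\Sigma^{-1}$, which gives $\one^\top\Omega\one\lesssim1$ and $|\one^\top\Omega x|\lesssim\sqrt r$.

By \eqref{thr} and \eqref{conc}, except with exponentially small probability, $|\Psi(x)|\lesssim\sqrt r$ and $\one\cdot\Gamma(x)\gtrsim_\theta r$. All entries of $P\one$ are $\gtrsim1$ by \eqref{lin}. Since $x^*$ is independent of $x$, Hoeffding's inequality gives
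\[
x^*\cdot\Psi(x)=-\mu\,P\one\cdot\Gamma(x)+O(r^{3/4})\le-c_\theta r
\]
with probability $1-e^{-\Omega(\sqrt r)}$. A union bound over the rows shows that, for each fixed $S$, this holds for all rows with probability tending to $1$. By Markov's inequality, with probability tending to $1$, \eqref{block} holds for at least half of the sets $S$.

For such a set and any $r'>r$, let $\one$ have length $r'-r$ and put
\[
W=\begin{pmatrix}W'&0\\0&\one^\top/(r'-r)\end{pmatrix},\qquad H=\begin{pmatrix}H'\\ \one v^\top\end{pmatrix}.
\]
The last row of $V$ is fitted exactly. In a nearby feasible pair, let $(W_1,W_2)$ be the upper blocks of the first factor and $H_1,H_2$ the blocks of the second. Put $R_1=V'-W_1H_1$. By \eqref{block} and continuity, $R_1H_2^\top<0$. Therefore
\[
F\ge\|R_1-W_2H_2\|_F^2\ge\|R_1\|_F^2-2\ip{R_1H_2^\top}{W_2}\ge\|R_1\|_F^2\ge\|V'-W'H'\|_F^2 .
\]
So $(W,H)$ is a local minimizer with the same value as $(W',H')$. The correlations on the first $n-1$ rows again determine $S$.\qed

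\paragraph{Proof of Corollary~\ref{cor}.}
For small $\epsilon$ the map \eqref{mwu} is continuous on $\mathcal S_C$, and it fixes every local minimizer of \eqref{nmf}. It does not increase $F$: its first-order decrease is comparable to $\epsilon\sum_i\xi_i(\partial_iF-\sum_j\xi_j\partial_jF/C)^2$, and the remainder is smaller by a factor proportional to $\epsilon$.

Let $\mathcal N$ be the set of points of $\mathcal S_C$ that are rescalings of points of $\mathcal B$. It is compact. A balanced rescaling of a point of $\mathcal B$ has entry sum $O(r\sqrt{nm})$, while $C\gtrsim r^{3/2}\sqrt{nm}$. So every point of $\mathcal B$ has a rescaling in $\mathcal N$, as in \cite{PSVW}.

The minimizers of $F$ on $\mathcal N$ form a compact set of fixed points in the relative interior of $\mathcal N$. Some neighborhood of this set is therefore mapped into $\mathcal N$. For small $\eta>0$, the set $\{\xi\in\mathcal N:F(\xi)<\min_{\mathcal N}F+\eta\}$ is open in $\mathcal S_C$ and lies in that neighborhood. Since $F$ does not increase, it is invariant.\qed

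\section{Examples and limitations}
The skewed class contains sparse Bernoulli entries, with $(\beta_0,\beta_1)=(0,0)$, and masked uniform entries as used in \cite{Lu}, with $(\beta_0,\beta_1)=(0,1)$. It also contains the Beta$(\beta_0,\beta_1)$ laws with $\beta_0<\beta_1$, and every law with mean below $1/2$ whose density is bounded above and below on $[0,1]$.

The minima in (a) and (b) do not depend on $V$ having exactly low rank. Adding a matrix $\Xi$ to $V$ changes $F$ on $\mathcal B$ by a constant plus $O(r\sqrt{nm}\,\|\Xi\|)$. By Theorem~\ref{t:barrier}, each $\mathcal B$ still contains a local minimizer if $\|\Xi\|\le r^{-2C_1-4}\sqrt{nm}$. For large $C_0$ this covers independent, centered, bounded noise.

Our results are asymptotic, and we have not optimized $C_0$ or estimated how large $r$ must be. They do not contradict the finite experiments of \cite{PSVW}, but they rule out an explanation of those experiments by second-order stationarity alone that is valid at all ranks. Corollary~\ref{cor} shows that MWU from a uniformly random start fails with positive probability. We do not prove that this probability is large. Part (a) suggests that for uniform entries it tends to $1$, and we leave this open.

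\end{document}
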